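# The Price of Seed Noise in Online Reward Selection: Near-Tight Bounds for Monotone Runs via Reseeded Regret Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reward selection trains $K$ learners, one per shaping reward, within a shared budget of $T$ rounds. If the best learner has regret $d\sqrt n$ after $n$ steps, for an unknown $d$, general-purpose guarantees contain the term $d^2\sqrt{KT}$. The analysis of ORSO (Zhang et al., 2025) makes the dependence on $d$ linear when one improving learner dominates the others. However, it needs dominance between the realized training runs, whereas rewards are usually ranked by averages over random seeds.

We determine how much of the improvement survives when dominance holds only on average. We consider black-box learners whose runs have nondecreasing running averages, with the bound $d\sqrt n$ holding on every seed of the best learner. For every number of seeds per learner, we characterize the achievable regret guarantees, as functions of $d$, up to a factor $O(\log^4T)$. Among guarantees that equal $\widetilde O(\sqrt{KT})$ at $d=1$, the best is $\widetilde\Theta(\min\{T,d^2\sqrt{KT}\})$ with one seed and $\widetilde\Theta(\min\{T,d^{4/3}\sqrt{KT}\})$ with unlimited seeds. The best guarantee linear in $d$, with unlimited seeds, is $\widetilde\Theta(dK^{3/7}T^{4/7})$.

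## 1 Introduction

The quality of a shaping reward in reinforcement learning is revealed only by training on it. ORSO (Zhang et al., 2025) treats the choice among $K$ shaping rewards as online model selection and solves it with the D³RB algorithm of Dann et al. (2024). If the best learner has regret coefficient $d$, the general guarantee for D³RB is $\widetilde O(dK\sqrt T+d^2\sqrt{KT})$. Lemma 4.4 of Zhang et al., summed over learners, improves this to $\widetilde O(dK\sqrt T)$. It assumes that one learner improves monotonically and has the largest cumulative expected reward at every training length.

In the proof of that lemma, the expectation covers evaluation noise only: the comparison is between the policies that the runs actually produce. For this to hold almost surely with independent seeds, the worst seed of the best reward must match the best seed of every rival. In practice rewards are ranked by their means. For example, Zhang et al. rank 96 rewards by averages over five seeds, and the leading confidence intervals overlap. We ask how far their guarantee extends when only the mean curves are ordered.

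This setting has a difficulty of its own. A learner can lead on average because of a few lucky seeds, or because its rival has a few unlucky ones. Both kinds of seed can be too rare to find at an affordable regret.

We prove lower bounds based on these two effects and match them, up to logarithms, with a new selector, *Reseeded Regret Balancing* (R²B). Suppose that one learner dominates on average, that its coefficient is at most $d$ on every seed, and that every run has a nondecreasing running average. The optimal guarantees for unknown $d$ are then as follows, up to logarithms and capped at $T$.

| Seeds per learner | Best guarantee that is $\widetilde O(\sqrt{KT})$ at $d=1$ | Best guarantee linear in $d$ |
|---|---|---|
| One | $d^{2}\sqrt{KT}$ | $d\,K^{1/3}T^{2/3}$ |
| Unlimited | $d^{4/3}\sqrt{KT}$ | $d\,K^{3/7}T^{4/7}$ |

Thus no algorithm extends the ORSO bound to dominance on average, even with two learners, exact evaluations and unlimited restarts. Reseeding nevertheless gives a polynomial improvement over the quadratic rate. All four entries follow from one characterization that covers every seed budget. We also show that the improvement disappears, up to a logarithm, if monotonicity is assumed only for the best learner's mean curve.

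## 2 Preliminaries

**Learners and Runs.** There are $K\ge2$ learners and $T\ge K$ rounds. An *instance* specifies an optimal value $v^\star\in[0,1]$ and, for each learner, the law of a *run* $(v_n,R_n)_{n\ge1}$. Here $v_n\in[0,v^\star]$ is the task value of the run's $n$-th policy. The evaluation $R_n\in[0,1]$ has conditional mean $v_n$ given $v_n$ and the earlier steps. Each new seed gives an independent run, which advances only when it is trained.

An instance is *noiseless* if $R_n=v_n$. It is *deterministic* if, in addition, all runs of each learner coincide.

**Selectors and Regret.** In each round a possibly randomized selector trains one run, new or old, for one step and observes its evaluation. It may start at most $s$ runs of each learner. We take $s\in[T]$, so $s=T$ imposes no restriction. The selector knows $K,T,s$ but not the instance. Its regret $\mathrm{Reg}(T)$ is the sum of $v^\star-v$ over the $T$ policies played.

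**Notation.** Let $H=T/K$. For a run, let $\bar v_n=\frac1n\sum_{k\le n}v_k$ and $\hat v_n=\frac1n\sum_{k\le n}R_k$. The symbols $\mathbb P_i$ and $\mathbb E_i$ refer to a fresh run of learner $i$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

A deterministic instance satisfies the *ORSO condition* if some learner's $\bar v_n$ is nondecreasing in $n$ and is largest among all learners for every $n$ (Zhang et al., 2025, Assumption 4.2).

## 3 Method: Reseeding as Exploration

A selector must decide how much regret to spend on a trailing learner before giving up on it. It can afford more when $d$ is large. Although $d$ is unknown, the data can certify a lower bound on it: if *every* learner has produced a slow run, then the best learner has too. R²B restarts each learner at all time scales to search for such runs, and it ties its spending to the certificate.

### 3.1 R²B: Reseeded Regret Balancing

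The input is a *profile*, meaning a nondecreasing function $b:[1,\infty)\to[1,H]$. The target is regret $Kb(d)$ when the coefficient is $d$. Let $\ell=\lceil6\ln T\rceil$ and $\sigma=\sqrt\ell$.

**Streams.** A *stream* of learner $i$ with *period* $n$ trains a fresh run of $i$ for $n$ steps, which completes that run, and then starts another. Its *count* is the number of rounds it has received. Streams of period $2^{\ell-1}>T$ never complete a run and are called *long*.

- If $s\ge\ell^2$, each learner has $\ell$ streams of each period $1,2,4,\dots,2^{\ell-1}$. A stream is *exhausted* once it has completed $\lfloor s/\ell^2\rfloor$ runs.
- If $s<\ell^2$, each learner has a single long stream.

In both cases each learner uses at most $s$ seeds.

**Certificates.** An *observed prefix* consists of the first $n\ge1$ steps of a run that has been trained at least $n$ times. Before each exploration round, R²B computes

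$$
w=\frac1T\left\lfloor T\max\Big\{0,\ \max_{\text{observed prefixes}}\Big(\hat v_n-\frac{\sigma}{\sqrt n}\Big)\Big\}\right\rfloor,
$$

$$
\hat d=\max\Big\{1,\ \min_{i\in[K]}\ \max_{\text{observed prefixes of }i}\big(\sqrt n\,(w-\hat v_n)-\sigma\big)\Big\},
$$

where an empty maximum is $-\infty$. A stream with count $k$ and total observed reward $\hat U_k$ is *blocked* if

$$
kw-\hat U_k-\sigma\sqrt k>b(\hat d).
$$

It is *open* if it is neither blocked nor exhausted and $k<H$. A blocked stream can reopen when $\hat d$ grows.

> **Algorithm 1: R²B** (stop after $T$ rounds)
>
> 1. *Explore.* While some stream is open, play an open stream with the smallest count, then update $w$ and $\hat d$.
> 2. *Commit.* Train the run whose prefix defines $w$ in all remaining rounds. If $w=0$, use any existing run.

## 4 Theoretical Guarantees

We begin with the class of instances.

**Assumption 4.1 (Dominance on average).** Some learner $i_\star$ satisfies $\mathbb E_{i_\star}\bar v_n\ge\mathbb E_i\bar v_n$ for all $i$ and $n$.

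**Assumption 4.2 (Monotone runs).** For every learner, $\bar v_n$ is almost surely nondecreasing in $n$.

**Definition 4.3.** For $d\ge1$, an instance has *coefficient at most $d$* if a run of $i_\star$ almost surely satisfies $n(v^\star-\bar v_n)\le d\sqrt n$ for all $n$. Let $\mathcal I_d$ be the class of instances that satisfy both assumptions and have coefficient at most $d$.

The next definition relates the guarantees at two different coefficients.

**Definition 4.4.** For $1\le a\le d$ and $\beta\ge1$, let

$$
\Phi(a,d,\beta)=\min\left\{1,\ \max\left\{\frac{a^{2/3}d^{4/3}}{\beta},\ \min\Big\{\frac{d^2}{\beta},\frac{d}{\sqrt{s\beta}}\Big\}\right\}\right\}.
$$

A profile $b$ is *admissible* if $b(d)\ge H\,\Phi(a,d,b(a))$ for all $1\le a\le d$.

**Theorem 4.5 (Lower bound).** *Let $1\le a\le d$ and $\beta\ge1$. Suppose a selector with $s$ seeds per learner has expected regret at most $K\beta$ on every deterministic instance in $\mathcal I_a$. Then on some noiseless instance in $\mathcal I_d$,*

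$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{T}{64}\,\Phi(a,d,\beta).
$$

**Theorem 4.6 (Upper bound).** *Let $b$ be an admissible profile. For every $d\ge1$ and every instance in $\mathcal I_d$, R²B satisfies*

$$
\mathbb E\,\mathrm{Reg}(T)\lesssim K\,b(d)\ln^4T.
$$

The proofs are in Appendices A and B. Since $\Phi$ is nonincreasing in $\beta$, Theorem 4.5 shows that $\min\{H,64b\}$ is admissible whenever some selector guarantees $Kb(d)$ on every $\mathcal I_d$. Admissibility therefore characterizes the achievable profiles up to a factor $O(\ln^4T)$. The next two corollaries, proved in Appendix C, treat the two most natural cases.

**Corollary 4.7 (Keeping the $\sqrt T$ rate).** *Let $\rho_s(d)$ be the minimum of $T$ and*

$$
\begin{cases}
d^2\sqrt{KT}, & s\le \sqrt H/d^{2},\\[2pt]
d\,K^{1/4}T^{3/4}/\sqrt s, & \sqrt H/d^{2}\le s\le \sqrt H/d^{2/3},\\[2pt]
d^{4/3}\sqrt{KT}, & s\ge \sqrt H/d^{2/3}.
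\end{cases}
$$

*With a single choice of profile, R²B has expected regret $O(\rho_s(d)\ln^4T)$ on $\mathcal I_d$ for all $d$. Conversely, a selector with expected regret at most $C\sqrt{KT}$ on $\mathcal I_1$, where $C\ge1$, has expected regret at least $\rho_s(d)/(64C)$ on some instance in $\mathcal I_d$.*

**Corollary 4.8 (Keeping the linear dependence on $d$).** *Let $\lambda_s=\max\{H^{4/7},H^{2/3}s^{-1/3}\}$. With a single choice of profile, R²B has expected regret $O(K\lambda_sd\ln^4T)$ on $\mathcal I_d$ for all $d$. Conversely, if a selector has expected regret at most $K\lambda d$ on $\mathcal I_d$ for all $d$, where $\lambda\ge1$, then $\lambda\ge\lambda_s/16$.*

Up to logarithms, the linear guarantee improves as the cube root of the number of seeds until $s=(T/K)^{2/7}$. Further seeds do not help.

**Where the Exponent 4/3 Comes From.** Informally, suppose the selector can spend regret $\beta$ on each rival, and the optimum lies $\Delta$ above everything it has seen. A deficit $\epsilon$ can be offset in the mean by lucky seeds of probability about $\epsilon/\Delta$. These are too expensive to find if their luck shows only after $m\approx\beta/\Delta$ steps. A leader with coefficient 1 can share the deficit $\epsilon\approx1/\sqrt m$ for that long. The selector must abandon the rival after $L\approx\beta/\epsilon$ steps, and a rival that recovers just afterwards has $d\approx\Delta\sqrt L\approx(\Delta\beta)^{3/4}$. Hence $\Delta\approx d^{4/3}/\beta$.

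**Monotonicity Cannot Also Be Averaged.** Assumption 4.2 concerns every run of every learner. Under either of two natural weakenings, the quadratic dependence returns.

**Theorem 4.9.** *Let $d,\beta\ge1$. Suppose a selector with any number of seeds has expected regret at most $K\beta$ on every deterministic instance that satisfies the ORSO condition with coefficient at most 1. Then there are noiseless instances satisfying Assumption 4.1, with coefficient at most $d$, as follows.*

1. *In one, $\mathbb E_{i_\star}\bar v_n$ is nondecreasing and $\mathbb E\,\mathrm{Reg}(T)\ge\frac{T}{136}\min\{1,\frac{d^2}{\beta\ln 4T}\}$.*
2. *Provided $d^4\le\beta/K$, there is one in which all runs of $i_\star$ follow the same nondecreasing curve, every learner's mean curve is nondecreasing, and $\mathbb E\,\mathrm{Reg}(T)\ge\frac{Td^2}{64\beta}$.*

The proof is in Appendix D. Part 1 is the ORSO condition with both inequalities averaged over seeds. At $\beta=\sqrt H$ its bound matches, up to logarithms and the cap at $T$, the term $d^2\sqrt{KT}$ that D³RB guarantees with no ordering assumption.

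## 5 Related Work

Online model selection has been approached through corralling (Agarwal et al., 2017; Pacchiano et al., 2020) and regret balancing (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2021; Dann et al., 2024). The idea of estimating a regret coefficient against the largest lower confidence bound comes from the ED²RB algorithm of Dann et al. Our geometric restart periods follow Luby et al. (1993) and Hyperband (Li et al., 2018).

Marinov and Zimmert (2021) show that a quadratic price is unavoidable in general model selection. Like Lattimore (2015), they describe a frontier of achievable guarantees. They do not assume an ordering of learning curves. Learners that improve only after they would have been abandoned are a standard lower-bound device (Pacchiano et al., 2020; Metelli et al., 2022). Dominance between realized runs forbids the best learner from recovering from behind in this way. Our constructions use rare seeds to make such a recovery consistent with dominance on average.

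Dann et al. (2024) and Afshar and Pacchiano (2025) select among differently seeded copies of one learner in order to benefit from a good run. Their guarantees remain quadratic in $d$. Here seeds serve to exploit the ordering introduced by Zhang et al. (2025), and they change the exponent.

## 6 Conclusion

For monotone runs, we characterized up to logarithms what an online reward selector can guarantee when one reward is best on average over seeds. The ORSO bound is both linear in $d$ and of order $\sqrt T$, and in this setting no selector keeps both properties. With enough seeds, keeping the first costs $T^{4/7}$ and keeping the second costs $d^{4/3}$.

### 6.1 Limitations and Future Work

Our learners are black boxes, and we do not claim that a particular RL algorithm produces the hard curves. We measure the regret of the policies played, as Lemma 4.4 of Zhang et al. does. The lower bounds do not apply to the regret of the best policy found so far. R²B needs the horizon, has not been tested empirically, and leaves a gap of $O(\ln^4T)$.

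## References

- Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- A. Afshar, A. Pacchiano. Improved training mechanism for reinforcement learning via online model selection. arXiv:2512.02214, 2025.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit. Dynamic balancing for model selection in bandits and RL. ICML, 2021.
- C. Dann, C. Gentile, A. Pacchiano. Data-driven online model selection with regret guarantees. AISTATS, 2024.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.
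- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. ICML, 2022.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- C. B. C. Zhang, Z.-W. Hong, A. Pacchiano, P. Agrawal. ORSO: Accelerating reward design via online reward selection and policy optimization. ICLR, 2025. arXiv:2410.13837.

## Appendix A: Proof of Theorem 4.5

Each construction starts from a deterministic instance $\mathcal A$ with $v^\star=1/2$, in which learner 1 dominates and the selector has expected regret at most $K\beta$. Let $r_k(n)$ be the regret of the first $n$ steps of learner $k$ in $\mathcal A$. Write $|\omega|$ for the final length of a run $\omega$ started by the selector. Since $K\beta/(K-1)\le2\beta$, we can fix a learner $i\ge2$ with

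$$
\mathbb E_{\mathcal A}\sum_{\omega\text{ run of }i}r_i(|\omega|)\le2\beta. \tag{1}
$$

We then define a noiseless instance $\mathcal B$ with $v^\star=1/2+\Delta$ and $i_\star=i$. Learners not mentioned in its definition are the same as in $\mathcal A$. Let $q_k(n)$ be the probability that a run of learner $k$ in $\mathcal B$ departs from its curve in $\mathcal A$ within $n$ steps.

**Lemma A.1.** *If $Q:=\mathbb E_{\mathcal A}\sum_k\sum_{\omega\text{ run of }k}q_k(|\omega|)\le1/2$, then $\mathbb E_{\mathcal B}\,\mathrm{Reg}(T)\ge\Delta T/2$.*

*Proof.* Fix the selector's random bits. They determine the runs it starts in $\mathcal A$ and their lengths. With probability at least $1-\sum_k\sum_\omega q_k(|\omega|)$, the corresponding runs in $\mathcal B$ agree with $\mathcal A$ up to these lengths. By induction on rounds, the selector then makes the same choices in both instances. It plays only values at most $1/2$, so its regret in $\mathcal B$ is at least $\Delta T$. Average over the random bits. ∎

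In every $\mathcal B$ below, a run of $i$ has regret at most $2\Delta$ in each of its first $L$ steps and none afterwards. Its regret after $n$ steps is at most $2\Delta\min\{n,L\}\le2\Delta\sqrt{Ln}$. The coefficient is therefore at most $d$ provided

$$
4\Delta^2L\le d^2. \tag{2}
$$

**Construction 1: Lucky Seeds.** Set

$$
\Delta=\frac1{32}\min\Big\{1,\frac{a^{2/3}d^{4/3}}\beta\Big\},\qquad
\epsilon=\Delta\Big(\frac ad\Big)^{2/3},\qquad
m=\Big\lfloor\frac{8\beta}\Delta\Big\rfloor\le L=\Big\lfloor\frac{8\beta}\epsilon\Big\rfloor .
$$

In $\mathcal A$, learner 1 has value $1/2-\epsilon$ for $m$ steps and $1/2$ afterwards. All other learners have constant value $1/2-\epsilon$. Since $\epsilon^2m\le8\beta\Delta(a/d)^{4/3}\le a^2$, we have $\mathcal A\in\mathcal I_a$.

In $\mathcal B$, a run of $i$ has value $1/2-\epsilon$ for $\tau$ steps and $1/2+\Delta$ afterwards. Here $\tau=m$ with probability $\epsilon/(\epsilon+\Delta)$, and $\tau=L$ otherwise. Its mean value is $1/2-\epsilon$ for $n\le m$, exactly $1/2$ for $m<n\le L$, and $1/2+\Delta$ for $n>L$. So $i$ dominates on average, and all runs are monotone. Moreover,

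$$
4\Delta^2L\le32\beta\Delta(d/a)^{2/3}\le d^2,
$$

so $\mathcal B\in\mathcal I_d$.

We claim that $q_i(n)\le\epsilon n/(8\beta)=r_i(n)/(8\beta)$ for all $n$.

- For $n\le m$, we have $q_i(n)=0$.
- For $m<n\le L$, we have $q_i(n)\le\epsilon/\Delta$ and $n>8\beta/\Delta$.
- For $n>L$, we have $\epsilon n>8\beta$.

By (1), $Q\le1/4$.

**Construction 2: Unlucky Seeds.** Set

$$
\Delta=\frac1{32}\min\Big\{1,\frac{d^2}\beta,\frac d{\sqrt{s\beta}}\Big\},\qquad
\epsilon=\min\Big\{\Delta,\frac1{8s}\Big\},\qquad
L=\Big\lfloor\frac{8\beta}\epsilon\Big\rfloor .
$$

In $\mathcal A\in\mathcal I_a$, learner 1 has constant value $1/2$ and all others have constant value $1/2-\epsilon$.

In $\mathcal B$, a run of learner 1 is constantly $0$ with probability $2\epsilon$ and constantly $1/2$ otherwise, so its mean is $1/2-\epsilon$. Learner $i$ has value $1/2-\epsilon$ for $L$ steps and $1/2+\Delta$ afterwards. Both assumptions hold, and

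$$
4\Delta^2L\le\max\{32\beta\Delta,\ 256s\beta\Delta^2\}\le d^2,
$$

so $\mathcal B\in\mathcal I_d$. Again $q_i(n)\le r_i(n)/(8\beta)$, so learner $i$ contributes at most $1/4$ to $Q$. The at most $s$ runs of learner 1 contribute at most $2\epsilon s\le1/4$.

Lemma A.1 applies to both constructions. The larger of the two values of $\Delta$ is $\Phi(a,d,\beta)/32$, which proves the theorem. ∎

## Appendix B: Proof of Theorem 4.6

### B.1 The Good Event

Draw $T+1$ independent runs for each stream in advance, and let the stream use them in order. This does not change the law of the interaction. Let $U_k$ be the total value of a stream's first $k$ steps. For a stream of period $n$, let $Z_h$ be the value of $\bar v_n$ in its $h$-th run.

Let $\mathcal E$ be the event that the following statements hold. The last two are required only when $s\ge\ell^2$.

- **(G1)** For every run and $n\le T$, $|\hat v_n-\bar v_n|\le\sigma/\sqrt n$. For every stream and $k\le T$, $|\hat U_k-U_k|\le\sigma\sqrt k$.
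- **(G2)** For every stream of period $n\le T$ and every $N\in[T]$, the law of $\bar v_n$ for that stream's learner puts mass at most $\ell/N$ strictly below $\min_{h\le N}Z_h$, and mass at most $\ell/N$ strictly above $\max_{h\le N}Z_h$.
- **(G3)** For every $x\in\{0,1/T,\dots,1\}$, period $m\le T$ and $N\in[T+1]$, the following hold with $g=\mathbb E_{i_\star}(x-\bar v_m)_+$. Some stream of $i_\star$ of period $m$ has $\sum_{h\le N}(x-Z_h)_+\le3Ng$. The first run of some long stream of $i_\star$ has $(x-\bar v_m)_+\le3g$.

**Lemma B.1.** $\mathbb P(\mathcal E^c)\lesssim1/T$.

*Proof.* Each statement in (G1) fails with probability at most $2e^{-2\ell}$, by the Azuma–Hoeffding inequality.

For (G2), assume $\ell/N<1$ and choose a quantile $z$ with $\mathbb P(Z_1<z)\le\ell/N\le\mathbb P(Z_1\le z)$. The first claim fails only if all $N$ samples exceed $z$. This has probability at most $(1-\ell/N)^N\le e^{-\ell}$. The second claim is symmetric.

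For (G3), Markov's inequality shows that each of the $\ell$ independent streams violates the inequality with probability at most $1/3$. All of them do so with probability at most $e^{-\ell}$.

There are $O(\ell^2T^3)$ statements, and $e^{-\ell}\le T^{-6}$. ∎

From now on, assume $\mathcal E$. Fix a moment during exploration or at its end, and write

$$
a=\hat d,\qquad \beta=b(a),\qquad \Delta=v^\star-w,\qquad A=3\sigma a,\qquad D=4\sigma d .
$$

Four facts follow from (G1).

- **(F1)** We have $0\le\Delta\le1$, and every observed prefix satisfies $\bar v_n\le w+\frac1T+\frac{2\sigma}{\sqrt n}\le w+\frac{3\sigma}{\sqrt n}$.
- **(F2)** If a run of $i_\star$ has been trained for $L\ge1$ steps, then $\Delta\le D/\sqrt L$. This follows from (F1) and $v^\star\le\bar v_L+d/\sqrt L$.
- **(F3)** We have $a\le d$, because observed prefixes of $i_\star$ satisfy $\sqrt n(w-\hat v_n)-\sigma\le\sqrt n(v^\star-\bar v_n)\le d$. If learner $j$ attains the minimum in the definition of $\hat d$, all its observed prefixes satisfy $\bar v_n\ge w-(a+2\sigma)/\sqrt n\ge w-A/\sqrt n$.
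- **(F4)** Call $kw-U_k$ the *deficit* of a stream with count $k$. A blocked stream has deficit greater than $\beta$. An unblocked stream has deficit at most $\beta+2\sigma\sqrt k$.

### B.2 The Certified Value Is Nearly Optimal

**Lemma B.2.** *Let $1\le t\le H$. If every stream is blocked, is exhausted, or has count at least $t$, then*

$$
\Delta\lesssim\ell^2\Big(\frac\beta t+\frac d{\sqrt t}+\Phi(a,d,\beta)\Big).
$$

*Proof.* Write $\Phi=\Phi(a,d,\beta)$. Since $\Delta\le1$, we may assume $\Phi<1$.

**Step 0: Reductions.** If a long stream of $i_\star$ has count at least $t$, then (F2) proves the lemma. So assume that all long streams of $i_\star$ are blocked. If one has count $L$, then $\beta<L(w-\bar v_L)\le\min\{L,d\sqrt L\}$, and (F2) gives

$$
\Delta\le D\min\Big\{\frac1{\sqrt\beta},\frac d\beta\Big\}. \tag{3}
$$

This proves the lemma if $s<\ell^2$ or if $d^2/\beta\le d/\sqrt{s\beta}$. We may therefore assume

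$$
s\ge\ell^2,\qquad \Phi\ge\frac d{\sqrt{s\beta}},\qquad \Phi\ge\frac{a^{2/3}d^{4/3}}\beta\ge\frac{ad}\beta\ge\frac1\beta. \tag{4}
$$

We may also assume $\Delta>\beta/t$. Finally we may assume $\beta\ge16\ell$, since otherwise $\Delta\le1\le16\ell\Phi$.

Let $m$ be the largest power of two not exceeding $\beta/(16\ell\Delta)$. Then

$$
m\Delta\le\frac\beta{16\ell},\qquad \frac1m\le\frac{32\ell\Delta}\beta,\qquad 1\le m\le\frac t{16\ell}. \tag{5}
$$

**Step 1: Learner $j$ has a high mean.** Take a stream of the learner $j$ from (F3) with period $n\le m$, and let $N$ be its number of completed runs. There are three cases.

- If it is blocked, then $\beta<(N+1)A\sqrt n$, since by (F3) each of its runs adds at most $A\sqrt n$ to the deficit.
- If its count is at least $t$, then $t<(N+1)n$.
- If it is exhausted, then $s/\ell^2<N+1$.

By (F3) and (G2),

$$
\mathbb P_j\Big(\bar v_n<w-\frac A{\sqrt n}\Big)\le\frac{2\ell}{N+1}\le2\ell\Big(\frac{A\sqrt n}\beta+\frac nt+\frac{\ell^2}s\Big).
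$$

The first inequality is trivial when $N=0$. Here and below, $w$ and $A$ are held fixed and the probability is over a fresh run.

For $y\in[A/\sqrt m,1]$, let $n$ be the smallest power of two with $n\ge A^2/y^2$. Then $n\le m$ and $n\le2A^2/y^2$. Assumption 4.2 gives $\bar v_m\ge\bar v_n$, so

$$
\mathbb P_j(w-\bar v_m>y)\le2\ell\Big(\frac{2A^2}{\beta y}+\frac{2A^2}{ty^2}+\frac{\ell^2}s\Big).
$$

Integrate over $y\in[0,1]$, bounding the probability by 1 for $y<A/\sqrt m$. Using $\ln m\le\ell$ and then (5),

$$
\mathbb E_j(w-\bar v_m)\le\frac A{\sqrt m}+\frac{2\ell^2A^2}\beta+\frac{4\ell A\sqrt m}t+\frac{2\ell^3}s
\le\eta:=\frac{2A}{\sqrt m}+\frac{2\ell^2A^2}\beta+\frac{2\ell^3}s .
$$

By Assumption 4.1, also $\mathbb E_{i_\star}(w-\bar v_m)\le\eta$.

**Step 2: Lucky seeds cannot account for the mean of $i_\star$.** Let $g=\mathbb E_{i_\star}(w-\bar v_m)_+$. Let $N$ now be the largest number of runs completed by a stream of $i_\star$ of period $m$. By (F1) and (G2),

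$$
\mathbb P_{i_\star}\big(\bar v_m>w+A/\sqrt m\big)\le\frac{2\ell}{N+1}.
$$

Since $\bar v_m-w\le\Delta$ always,

$$
g=\mathbb E_{i_\star}(w-\bar v_m)+\mathbb E_{i_\star}(\bar v_m-w)_+\le\eta+\frac A{\sqrt m}+\frac{2\ell\Delta}{N+1}. \tag{6}
$$

We next bound $N$ from below. For any run and any $k\le m$,

$$
k(w-\bar v_k)=m(w-\bar v_m)+\sum_{k<n\le m}(v_n-w)\le m(w-\bar v_m)_++m\Delta. \tag{7}
$$

By (G3), some stream of $i_\star$ of period $m$ has $\sum_{h\le N+1}(w-Z_h)_+\le3(N+1)g$. This stream has at most $N$ completed runs and at most one incomplete run. If it is blocked, applying (7) to the incomplete run gives

$$
\beta<3(N+1)gm+m\Delta\le3(N+1)gm+\beta/4,
$$

so $1/(N+1)\le4gm/\beta$. Otherwise $t<(N+1)m$ or $s/\ell^2<N+1$, as in Step 1. In all cases, (5) gives

$$
\frac{2\ell\Delta}{N+1}\le2\ell\Delta\Big(\frac{4gm}\beta+\frac mt+\frac{\ell^2}s\Big)\le\frac g2+\frac\beta{8t}+\frac{2\ell^3}s .
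$$

Substitute this into (6), subtract $g/2$, and use the bound on $1/m$ in (5):

$$
g\lesssim A\sqrt{\frac{\ell\Delta}\beta}+\frac{\ell^2A^2}\beta+\frac{\ell^3}s+\frac\beta t. \tag{8}
$$

**Step 3: From $g$ to $\Delta$.** By (G3), the run of some long stream of $i_\star$ has $(w-\bar v_m)_+\le3g$. This stream is blocked. Let $L$ be its count.

- If $L\ge m$, monotonicity gives $\beta<L(w-\bar v_L)\le3gL$. By (F2), $\Delta^2\le D^2/L\le3D^2g/\beta$.
- If $L<m$, then (7) gives $\beta<3gm+\beta/4$, so $g>\beta/(4m)\ge\Delta$. By (3), $\Delta^2\le g\cdot Dd/\beta\le D^2g/\beta$.

In both cases, (8) yields

$$
\Delta^2\lesssim\frac{D^2}\beta\Big(A\sqrt{\frac{\ell\Delta}\beta}+\frac{\ell^2A^2}\beta+\frac{\ell^3}s+\frac\beta t\Big).
$$

Solving for $\Delta$ according to which of the four terms is largest,

$$
\Delta\lesssim\frac{\ell^{1/3}A^{2/3}D^{4/3}}\beta+\frac{\ell AD}\beta+\frac{\ell^{3/2}D}{\sqrt{s\beta}}+\frac D{\sqrt t}.
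$$

Substituting $A=3\sqrt\ell\,a$ and $D=4\sqrt\ell\,d$ and using (4) proves the lemma. ∎

### B.3 Summing the Regret

If $b(d)=H$, the theorem follows from $\mathrm{Reg}(T)\le T$. Otherwise, admissibility for the pair $(d,d)$ gives $b(d)\ge d\sqrt H$. Since $a\le d$, we also have $\beta\le b(d)$ and $H\Phi(a,d,\beta)\le b(d)$. Whenever Lemma B.2 applies, it therefore gives

$$
t\Delta\lesssim\ell^2\,b(d). \tag{9}
$$

**Exploration.** Consider a stream just before its last play during exploration, and let $t<H$ be its count. If $t=0$, its total regret is at most 1. Otherwise Lemma B.2 applies with this $t$, because the stream has the smallest count among the open streams. By (9) and (F4), its total regret is at most

$$
1+t\Delta+(tw-U_t)\le1+t\Delta+\beta+2\sigma\sqrt H\lesssim\ell^2b(d).
$$

There are at most $K\ell^2$ streams, so exploration costs $O(K\ell^4b(d))$.

**Commitment.** If this phase is reached, no stream is open, so (9) holds with $t=H$. If $w>0$, the chosen run has an observed prefix with $\bar v_n\ge w$, by (G1). Assumption 4.2 then gives $v_k\ge\bar v_{k-1}\ge w$ for all $k>n$. If $w=0$, the bound $v_k\ge w$ is trivial. This phase costs at most $T\Delta\lesssim K\ell^2b(d)$.

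By Lemma B.1, the event $\mathcal E^c$ adds $O(1)$ to the expected regret. ∎

**Remark.** The event $\mathcal E$ does not depend on $d$, and the proof uses the coefficient bound only on observed prefixes. Under Assumptions 4.1 and 4.2, the regret bound thus also holds with probability $1-O(1/T)$ when $d\ge1$ is the largest *realized* coefficient among the observed prefixes of $i_\star$.

## Appendix C: Proofs of Corollaries 4.7 and 4.8

*Proof of Corollary 4.7.* By direct calculation, $\rho_s(d)=T\,\Phi(1,d,\sqrt H)$. Let $b(d)=H\Phi(1,d,\sqrt H)$, which is a profile. The admissibility inequality is trivial when $b(d)=H$. Otherwise $b(a)\ge a^{4/3}\sqrt H$ for every $a\le d$, so $\Phi(a,d,b(a))\le\Phi(1,d,\sqrt H)$. Hence $b$ is admissible and Theorem 4.6 applies.

For the converse, apply Theorem 4.5 with $a=1$ and $\beta=C\sqrt H$, and use $\Phi(1,d,C\sqrt H)\ge\Phi(1,d,\sqrt H)/C$. ∎

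*Proof of Corollary 4.8.* Let $b(d)=\min\{H,\lambda_sd\}$. If $b(d)<H$, then $d<H/\lambda_s$ and $b(a)=\lambda_sa$ for all $a\le d$. Therefore

$$
H\Phi(a,d,b(a))\le\max\Big\{\frac{Hd^{4/3}}{\lambda_s},\frac{Hd}{\sqrt{s\lambda_s}}\Big\}\le d\max\Big\{\Big(\frac H{\lambda_s}\Big)^{4/3},\frac H{\sqrt{s\lambda_s}}\Big\}\le\lambda_sd .
$$

Hence $b$ is admissible and Theorem 4.6 applies.

For the converse, Theorem 4.5 with $a=1$ and $\beta=\lambda$ gives $\lambda d\ge H\Phi(1,d,\lambda)/64$ for all $d\ge1$. Both $d=\lambda^{3/4}$ and $d=\sqrt{s\lambda}$ make $\Phi=1$. Thus $\lambda^{7/4}\ge H/64$ and $\lambda^{3/2}\sqrt s\ge H/64$, which imply $\lambda\ge\lambda_s/16$. ∎

## Appendix D: Proof of Theorem 4.9

We use the setup of Appendix A.

**Part 1.** Set

$$
\Delta=\frac1{68}\min\Big\{1,\frac{d^2}{\beta\ln4T}\Big\},\qquad
p_n=\min\Big\{1,\ \frac1{4T}\Big(1+\frac\Delta{8\beta}\Big)^{n-1}\Big\}.
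$$

In $\mathcal A$, learner 1 has constant value $1/2$, and every other learner has value $1/2-\Delta p_n$ at step $n$. This instance satisfies the ORSO condition with coefficient at most 1.

In $\mathcal B$, a run of $i$ draws $\xi$ uniformly from $[0,1]$. Its value at step $n$ is $1/2+\Delta$ if $\xi\le p_n$, and $1/2-\Delta p_n$ otherwise. The mean value is $1/2+\Delta p_n^2$, which is nondecreasing and at least $1/2$. So $i$ dominates on average and $\mathbb E_i\bar v_n$ is nondecreasing.

Let $L$ be the number of steps with $p_n<1$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,

$$
L\le1+\frac{16\beta\ln4T}{\Delta}\le\frac{17\beta\ln4T}\Delta .
$$

Hence $4\Delta^2L\le68\Delta\beta\ln4T\le d^2$, which is (2).

Summing $p_{n+1}-p_n\le\Delta p_n/(8\beta)$ gives

$$
q_i(n)=p_n\le\frac1{4T}+\frac{r_i(n)}{8\beta}.
$$

At most $T$ runs are started, so (1) gives $Q\le1/2$. Lemma A.1 proves the claim.

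**Part 2.** Set $\Delta=d^2/(32\beta)\le1/32$, $m=\lceil8K\beta\rceil$ and $L=\lfloor8\beta/\Delta\rfloor$.

In $\mathcal A$, learner 1 has value $1/2-\Delta$ for $m$ steps and $1/2$ afterwards. All other learners have constant value $1/2-\Delta$. The ORSO condition holds, and the coefficient is at most 1 because $\Delta^2m\le9Kd^4/(1024\beta)\le1$.

In $\mathcal B$, a run of learner 1 is unchanged for $m$ steps. It then stays at $0$ with probability $2\Delta$ and at $1/2$ otherwise, so its mean is constantly $1/2-\Delta$. Learner $i$ has value $1/2-\Delta$ for $L$ steps and $1/2+\Delta$ afterwards. It dominates on average, all mean curves are nondecreasing, and $4\Delta^2L\le32\beta\Delta=d^2$.

As before, $q_i(n)\le r_i(n)/(8\beta)$, so learner $i$ contributes at most $1/4$ to $Q$. Also $q_1(n)=2\Delta\,\mathbb 1\{n>m\}\le r_1(n)/(4K\beta)$. The total expected regret in $\mathcal A$ is at most $K\beta$, so learner 1 contributes at most $1/4$. Lemma A.1 proves the claim. ∎
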